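# REVERSE CONVEX PROBLEMS: A SHORT PROOF OF THE GLOBAL OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

We give a short, direct proof of Tseveendorj's global optimality condition for problems with a nonsmooth reverse convex constraint. The condition is necessary if the constraint is active at every solution. It is sufficient if the constraint function takes a negative value and satisfies a regularity assumption. The proof compares signs of affine functions along two segments, and applies to any upper semicontinuous objective on a convex set.

## 1. Introduction

This note concerns the reverse convex problem

$$
\begin{aligned}
&\text{minimize } f(x),\\
&\text{subject to } x\in S,\quad g(x)\ge 0,
\end{aligned}
\tag{RP}
$$

where $S\subset\mathbb R^n$ is convex, $g:\mathbb R^n\to\mathbb R$ is convex, and $f:\mathbb R^n\to\mathbb R$ is upper semicontinuous. This includes the setting of [9], in which $f$ is convex and $S$ is compact. Background and applications can be found in [2, 11].

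A local solution of (RP) need not be global, and several tests for global optimality have been proposed. Tuy [10] showed, under stability hypotheses, that a feasible point $z$ is optimal exactly when the maximum of $g$ over $\{x\in S\mid f(x)\le f(z)\}$ is zero. Strekalovsky [6, 7] gave a linearized test involving every subgradient at every zero of $g$; see [4] for its counterpart in convex maximization. Tseveendorj [9, Theorems 2.3 and 2.5] proved that one subgradient at each zero is enough. Conditions of another kind, based on $\varepsilon$-subdifferentials at $z$, are due to Hiriart-Urruty [3] and El Maghri and Sellak [1].

Our aim is a simpler proof of Tseveendorj's result. It is given in Section 2, where we also say what is inherited from earlier work. Section 3 applies the result to the "resolving set" of [9].

We use only two facts from convex analysis: a finite convex function on $\mathbb R^n$ is continuous, and its subdifferential is nonempty at every point [5, Corollary 10.1.1 and Theorem 23.4].

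## 2. The optimality conditions

Put

$$
\begin{aligned}
F(z)&=\{x\in S\mid f(x)\le f(z)\},\\
N(C,y)&=\{y^*\in\mathbb R^n\mid \langle y^*,x-y\rangle\le 0\ \ \forall x\in C\},\\
[a,b[\;&=\{(1-t)a+tb\mid 0\le t<1\}.
\end{aligned}
$$

Here $y$ need not belong to $C$. The optimality condition is

$$
\partial g(y)\cap N(F(z),y)\ne\emptyset\qquad\text{whenever } g(y)=0.
\tag{2.1}
$$

Of the following assumptions, the first is used for necessity and the other two for sufficiency.

*Assumption 2.1.* No solution $x$ of (RP) has $g(x)>0$.

*Assumption 2.2.* There is $v\in\mathbb R^n$ with $g(v)<0$.

*Assumption 2.3.* For each $y\in S$ with $g(y)=0$, there are $y^*\in\partial g(y)$ and $h\in S$ with $\langle y^*,h-y\rangle>0$.

If $g(y)=0$, a *support at $y$* is an affine function $\ell\le g$ with $\ell(y)=0$. By the definition of a subgradient, these are exactly the functions $\langle y^*,\cdot-y\rangle$ with $y^*\in\partial g(y)$. So (2.1) says that **at every zero of $g$ there is a support that is nonpositive on $F(z)$**.

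An affine function that is negative at $a$ and nonpositive at $b$ is negative on $[a,b[$. The same holds with the signs reversed.

**THEOREM 2.4 (necessity).** *Under Assumption 2.1, every global solution $z$ of (RP) satisfies (2.1).*

*Proof.* A point of $F(z)$ with $g>0$ would be a solution, so $g\le0$ on $F(z)$. At each zero of $g$ there is a support $\ell$, and $\ell\le g\le 0$ on $F(z)$. $\square$

**THEOREM 2.5 (sufficiency).** *Under Assumptions 2.2 and 2.3, every feasible point $z$ satisfying (2.1) is a global solution of (RP).*

*Proof.* Let $x\in F(z)$. Every support is negative at $v$, so those that are nonpositive on $F(z)$ do not vanish on $[v,x[$. By (2.1), neither does $g$. Since $g$ is continuous and $g(v)<0$, we get $g(x)\le0$. Thus

$$
g\le 0\quad\text{on } F(z).
\tag{2.2}
$$

Now let $w\in F(z)$ be feasible. Then $g(w)=0$, and Assumption 2.3 gives a support $\ell$ at $w$ that is positive at some $h\in S$. On $[h,w[\;\subset S$ we have $g\ge\ell>0$, and hence $f>f(z)$ by (2.2). Upper semicontinuity gives $f(w)\ge f(z)$. So no feasible point is better than $z$. $\square$

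*Remark 2.6.* These statements contain Theorems 2.3 and 2.5 of [9]. Assumption 2.1 is condition (2.3) there. Assumptions 2.2 and 2.3 are conditions (2.12) and (2.13) there, in the form in which the proof uses them. (Our copy of [9] lacks the page stating Theorem 2.5, so we have taken its hypotheses from its proof, from Example 2.7, and from formula (4.1) of that paper.) Allowing $h$ to lie in the closed convex hull of $S$ would not change Assumption 2.3. We have not assumed that $f$ is convex, that $S$ is closed or bounded, or that $g(z)=0$.

*Example 2.7.* Each paragraph of the last proof uses one of Assumptions 2.2 and 2.3, and neither assumption can be omitted. Take $S=[-1,1]$ and $f(x)=x$.

(a) Let $g(x)=|x|$ and $z=0$. The support $\ell=0$ gives (2.1), and the support $\ell(x)=x$ gives Assumption 2.3.

(b) Let $g(x)=x^2-1$ and $z=1$. Assumption 2.2 holds, and so does (2.1), because $g\le 0$ on $S$.

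In both cases $-1$ is feasible and better than $z$.

*Remark 2.8.* The geometry of the proof is not new. Both segments occur in [9], inequality (2.2) is Tuy's criterion [10], and the necessity argument is that of [9] in direct form. The simplification lies in two changes to the sufficiency argument.

First, the order of the steps is reversed. In [9] one starts from a better feasible point $w$, distinguishes the cases $g(w)>0$ and $g(w)=0$, and constructs a better point $u$ with $g(u)>0$. From $u$ one then constructs a zero $y^0$ of $g$ at which the condition fails. Proving (2.2) first forces $g(w)=0$, which removes the case distinction and the nested construction.

Second, [9] estimates the subgradients at $y^0$ by expressing $u$ through $y^0$ and $v$ and rescaling the subgradient inequality. We observe instead that the supports supplied by (2.1) are all negative on $[v,x[$, wherever they touch $g$. No crossing point has to be located and no estimate is needed.

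Together these changes replace the nine displayed steps (2.15)–(2.23) of [9] by two sign comparisons. We know of no simpler proof, although our step-by-step comparison is with [9] only.

## 3. The "resolving set" for a quadratic constraint

Consider the special case

$$
\begin{aligned}
&\text{minimize } \langle d,x\rangle,\\
&\text{subject to } \langle a^i,x\rangle\le b_i\quad(1\le i\le m),\\
&\phantom{\text{subject to }} g(x)=\tfrac12\langle Qx,x\rangle-\gamma\ge0.
\end{aligned}
\tag{LRCP}
$$

Here $Q$ is symmetric positive definite, $\gamma>0$, the vectors $a^1,\dots,a^m$ and $a^{m+1}:=d$ are nonzero, and the linear constraints define a bounded set $S$.

For $1\le i\le m+1$, let $v^i$ be the positive multiple of $Q^{-1}a^i$ at which $g$ vanishes. Then $\nabla g(v^i)$ is a positive multiple of $a^i$. The algorithm in [9] chooses a maximizer $u^i$ of $\langle\nabla g(v^i),\cdot\rangle$ over $F(z)$ and tests whether $\eta(u^i)>0$, where

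$$
\eta(u)=\max\{\langle\nabla g(y),u-y\rangle\mid g(y)=0\}.
$$

Thus $\eta(u)$ is the largest value at $u$ of a support. Proposition 4.1 of [9] asserts that $\{v^1,\dots,v^{m+1}\}$ is "resolving": some test succeeds whenever $z$ is not optimal. Its proof selects a particular maximizer, and in that form the result follows quickly from Theorem 2.5.

**PROPOSITION 3.1.** *Let Assumption 2.3 hold, and let $z$ be feasible but not optimal for (LRCP). Then, for some $i$, some maximizer $u$ of $\langle\nabla g(v^i),\cdot\rangle$ over $F(z)$ satisfies $\eta(u)>0$.*

*Proof.* Since $g(0)<0$, Theorem 2.5 shows that (2.1) fails. Hence some support is positive somewhere on the polytope $F(z)$, and therefore at a vertex $u$. So $\eta(u)>0$. One of the $m+1$ inequalities defining $F(z)$, say the $i$th, is active at $u$. Then $u$ maximizes $\langle a^i,\cdot\rangle$ over $F(z)$. $\square$

*Example 3.2.* The conclusion can fail if the maximizers are chosen arbitrarily. Take

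$$
f(x)=x_1,\qquad g(x)=x_1^2+x_2^2-25,\qquad S=\{x\in\mathbb R^2\mid 4|x_2|\le x_1+8,\ x_1\le 8\}.
$$

A zero $y\in S$ of $g$ has $|y_2|\le 13/4$, and hence $|y_1|>25/8$. For $h=(8\operatorname{sign}y_1,0)\in S$ we obtain $\langle y,h-y\rangle=8|y_1|-25>0$, so Assumption 2.3 holds.

The feasible point $z=(4,3)$ is not optimal, since $(-8,0)$ is feasible. The set $F(z)$ is the triangle with vertices $(-8,0)$ and $(4,\pm3)$. Each of the linear forms $-x_1\pm4x_2$ and $x_1$ attains its maximum over $F(z)$ at one of the points $(4,\pm3)$. At both points $\eta\le g=0$, so with these choices every test fails.

## 4. Concluding remarks

The first paragraph of the proof of Theorem 2.5 does not use Assumption 2.3, and (2.2) makes every support nonpositive on $F(z)$. Under Assumption 2.2 alone, the following are therefore equivalent:

- (i) Tseveendorj's condition (2.1);
- (ii) Tuy's inequality (2.2);
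- (iii) Strekalovsky's condition that $\partial g(y)\subset N(F(z),y)$ whenever $g(y)=0$.

The corresponding equivalence for inclusions of convex sets is recorded in [9, Section 5], where the intersection form is credited to [8].

If Assumption 2.3 also holds and $z$ is feasible, each of (i)–(iii) is equivalent to the statement that $z$ solves (RP) and Assumption 2.1 holds. This follows from the two theorems, since every solution lies in $F(z)$ and so (2.2) implies Assumption 2.1.

## References

[1] M. El Maghri and H. Sellak, *$\varepsilon$-optimality in reverse convex optimization*, arXiv:2506.00638, 2025.

[2] R. J. Hillestad and S. E. Jacobsen, *Reverse convex programming*, Applied Mathematics and Optimization **6** (1980), no. 1, 63–78.

[3] J.-B. Hiriart-Urruty, *Conditions for global optimality 2*, Journal of Global Optimization **13** (1998), no. 4, 349–367.

[4] J.-B. Hiriart-Urruty and Yu. S. Ledyaev, *A note on the characterization of the global maxima of a (tangentially) convex function over a convex set*, Journal of Convex Analysis **3** (1996), no. 1, 55–61.

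[5] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[6] A. S. Strekalovsky, *Extremal problems on complements of convex sets*, Cybernetics and Systems Analysis **29** (1993), no. 1, 88–100.

[7] A. S. Strekalovsky, *Global optimality conditions for nonconvex optimization*, Journal of Global Optimization **12** (1998), no. 4, 415–434.

[8] I. Tseveendorj, *Piecewise-convex maximization problems: global optimality conditions*, Journal of Global Optimization **21** (2001), no. 1, 1–14.

[9] I. Tseveendorj, *Reverse convex problems: an approach based on optimality conditions*, Journal of Applied Mathematics and Decision Sciences **2006** (2006), Article ID 29023, 16 pages.

[10] H. Tuy, *Convex programs with an additional reverse convex constraint*, Journal of Optimization Theory and Applications **52** (1987), no. 3, 463–486.

[11] H. Tuy, *Convex Analysis and Global Optimization*, Kluwer Academic, Dordrecht, 1998.
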